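# AMSGrad Converges under Interpolation without Boundedness Assumptions (and momentum does not change the step-size threshold)

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani et al. (2020) proved an $O(1/T)$ rate for AMSGrad with constant step-size and momentum on smooth, convex finite sums that satisfy interpolation. Their theorem assumes bounded iterates and bounded preconditioners, and its step-size shrinks as the momentum grows. We remove all three restrictions. For $L$-smooth losses and stabilizer $\epsilon$, unprojected AMSGrad converges almost surely to a minimizer for every momentum and every step-size $\eta<2\epsilon/L$. Its averaged iterate has expected error $o(1/T)$. The threshold $2\epsilon/L$ is sharp for every choice of the two averaging parameters. We also give polynomial bounds without interpolation, and a $\log^3T/T$ rate in probability for the last iterate. The main tool is a stability result showing that the objective is very unlikely to climb far above its initial value, however far the iterates travel.

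## 1 Introduction

AMSGrad (Reddi et al., 2018) is a variant of Adam whose preconditioner never decreases. It is commonly run with a fixed step-size, a fixed momentum $\beta$ and no projection. For this version, Theorem 2 of Vaswani et al. (2020) gives

$$
\mathbb E[f(\bar w_T)-f^*]\le\Big(\frac{1+\beta}{1-\beta}\Big)^2\frac{2LD^2d\kappa}{T}+\sigma^2
\qquad\text{for}\quad \eta=\frac{1-\beta}{1+\beta}\,\frac{a_{\min}}{2L}. \tag{1}
$$

Here $\sigma^2$ measures the violation of interpolation. The theorem assumes that all iterates lie within distance $D$ of a minimizer. It also assumes that all preconditioners have eigenvalues in $[a_{\min},a_{\max}]$, and sets $\kappa=a_{\max}/a_{\min}$.

Both assumptions concern the random trajectory, and the authors leave boundedness of the iterates as an open problem. The difficulty is a circularity. A change of preconditioner can increase the distance to the solution, a larger distance permits larger gradients, and larger gradients change the preconditioner again. We show that this feedback stops.

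### 1.1 Background and Contributions

**Adaptive methods on unbounded domains.** The convex analyses of AMSGrad by Reddi et al. (2018) and Alacaoglu et al. (2020) use a bounded domain and bounded gradients. Unconstrained guarantees are known for AdaGrad with exact gradients (Traoré & Pauwels, 2021; Liu et al., 2023; Besançon & Le, 2026) and for its scalar stochastic version (Liu et al., 2023; Attia & Koren, 2023). Under general finite-variance noise, dropping boundedness assumptions can destroy the usual rates (Yang et al., 2023; Ou & Wang, 2026).

*Contribution.* Theorem 1 proves that, under interpolation, the iterates and preconditioners of diagonal AMSGrad are bounded and convergent. It gives a rate that depends only on the problem and the hyper-parameters. Neither the gradients nor the solution set need be bounded. We know of no earlier result of this kind for AMSGrad.

**The cost of momentum.** Without a preconditioner, stochastic heavy ball attains $O(1/T+\sigma^2)$ for any momentum (Sebbouh et al., 2021; Oikonomou & Loizou, 2024; Zhang et al., 2026). With a changing preconditioner, (1) pays a factor of order $(1-\beta)^{-2}$.

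*Contribution.* Theorem 2 removes this factor under the assumptions of (1). It also replaces those assumptions by a sublevel-set radius, at polynomial cost.

**The last iterate.** Schliserman & Koren (2026) proved an $O(\log^3T/T)$ rate for the last iterate of constant step-size SGD under interpolation.

*Contribution.* Theorem 3 extends their technique to momentum and transfers the rate, in probability, to AMSGrad.

**The admissible step-sizes.** Vaswani et al. expect the dependence on $a_{\min}$ to be necessary unless the structure of the preconditioner is exploited.

*Contribution.* Theorem 4 shows that the actual AMSGrad iterates can fail to converge whenever $\eta>2\epsilon/L$.

## 2 Problem formulation

Let $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth with finite infimum $f_i^*$. We assume that $W^*=\arg\min f$ is non-empty, and write $f^*=\min f$ and $\sigma^2=f^*-\frac1n\sum_if_i^*$. *Interpolation* means $\sigma=0$.

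AMSGrad starts from a fixed $w_1$ with $m_0=v_0=\hat v_0=0$. It draws independent uniform indices $i_k$ and sets $g_k=\nabla f_{i_k}(w_k)$. With coordinate-wise operations, the update is

$$
\begin{aligned}
m_k&=\beta m_{k-1}+(1-\beta)g_k, & v_k&=\beta_2v_{k-1}+(1-\beta_2)g_k^2, & \hat v_k&=\max\{\hat v_{k-1},v_k\},\\
A_k&=\operatorname{diag}(\sqrt{\hat v_k})+\epsilon I, & w_{k+1}&=w_k-\eta A_k^{-1}m_k .
\end{aligned}
$$

Throughout, $\beta,\beta_2\in[0,1)$ and $\epsilon,\eta>0$. As in the analysis behind (1), there is no bias correction. The stabilizer $\epsilon$ plays the role of $a_{\min}$.

Let $\Delta_k=f(w_k)-f^*$ and $\bar w_T=\frac1T\sum_{k\le T}w_k$. Fix $w^*\in W^*$ and define

$$
\gamma=\frac{\eta L}{\epsilon},\qquad \lambda=\frac{\beta}{1-\beta},\qquad c=\frac1{\sqrt{1-\beta_2}},\qquad b=(1+\lambda)c\eta .
$$

For $\gamma<2$, we collect the dimensionless parameters in

$$
\Lambda=n+d+\frac1{1-\beta}+\frac1{1-\beta_2}+\frac1\gamma+\frac1{2-\gamma}+\frac{L\|w_1-w^*\|}{\epsilon}.
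$$

Except in Appendix C, the letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

## 3 Convergence with a constant step-size

### 3.1 AMSGrad under interpolation

**Theorem 1.** *Assume interpolation and $\eta<2\epsilon/L$. For all $\beta,\beta_2\in[0,1)$, the following hold.*

*(a) The run is stable:*
$$
\mathbb E\Big[\sum_{k=1}^\infty\Delta_k+L\sup_k\|w_k-w^*\|^2\Big]\le\Lambda^{Cd}\,\frac{\epsilon^2}{L},
\qquad \mathbb E\sup_k\|A_k\|\le\Lambda^C\epsilon .
$$

*(b) Almost surely, $A_k$ is constant after finitely many steps and $w_k$ converges to a minimizer.*

*(c) For every $T$, $\mathbb E[f(\bar w_T)-f^*]\le\Lambda^{Cd}\epsilon^2/(LT)$. On each fixed problem, this error is $o(1/T)$.*

The proof breaks the circularity by tracking function values. While the gap is below $F$, all gradients are $O(\sqrt F)$, and the expected time spent above $F/2$ is polynomial in $F$. AMSGrad takes steps of bounded length, so during this time noise can raise the objective by only $\sqrt F\,\mathrm{polylog}(F)$. For large $F$, this is not enough to pass from $F/2$ to $F$.

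### 3.2 Polynomial bounds and approximate interpolation

For $F>0$, define

$$
D(F)=\sup\{\operatorname{dist}(w,W^*):f(w)-f^*\le F\},\qquad
\kappa_F=1+\frac{2\sqrt{LnF}}{\epsilon},\qquad
\Theta=4\cdot10^{10}\,\frac{n^3d^2Lb^4}{\eta^2}.
$$

The radius $D(F)$ is a property of $f$. It is finite if $W^*$ is bounded, and also for every over-parameterized least-squares problem.

**Theorem 2.** *Let $\sigma\ge0$ and $\gamma<1$. Then*
$$
\mathbb E[f(\bar w_T)-f^*]\le\frac{\mathcal K+\lambda\Delta_1}{T}+\frac{\gamma}{1-\gamma}\,\sigma^2
$$
*in each of the following cases.*

*(a) The $A_k$ are any non-decreasing adapted preconditioners, diagonal or full, with eigenvalues in $[a_{\min},a_{\max}]$, and $\|w_k-w^*\|\le D$ for all $k$. Here $\gamma=\eta L/a_{\min}$ and $\mathcal K=LD^2d\kappa/(2\gamma)$.*

*(b) The $A_k$ are those of AMSGrad, and nothing is assumed about the trajectory. Here*
$$
\mathcal K=\frac{C\,L\,d\,\kappa_{F_T}^2\,\big(D(F_T)^2+db^2\big)}{\gamma},\qquad
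F_T=2\Delta_1+\sigma^2+C\,\Theta\,(d\ln\Lambda+\ln T)^6 .
$$

Part (a) uses the assumptions of (1). Since $\Delta_1\le LD^2/2$, taking $\gamma=1/2$ gives $(d\kappa+\lambda/2)LD^2/T+\sigma^2$. For $\beta=0.9$, the coefficient $722\,d\kappa$ in (1) becomes $d\kappa+4.5$.

### 3.3 The last iterate

**Theorem 3.** *Assume interpolation and $\eta<\frac{1-\beta}{1+\beta}\frac{2\epsilon}{L}$. For every $\delta>0$, there are an event $\Omega_\delta$ of probability at least $1-\delta$ and a problem-dependent constant $C_\delta$ such that*
$$
\mathbb E[\Delta_T\mathbf 1_{\Omega_\delta}]\le C_\delta\,\frac{\log^3T}{T}\qquad\text{for all }T\ge2 .
$$

This range contains the step-size in (1), with $a_{\min}=\epsilon$.

## 4 Sensitivity to the step-size

**Theorem 4.** *For all $\beta,\beta_2\in[0,1)$ and $\eta>2\epsilon/L$, there is a one-dimensional interpolating problem, with bounded gradients, on which almost surely $f(w_k)\not\to f^*$.*

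Theorems 1 and 4 identify $2\epsilon/L$ as the exact threshold for convergence of the iterates. Momentum neither lowers nor raises it.

## 5 Discussion

Convexity, smoothness and interpolation suffice for the fast convergence of AMSGrad on finite sums. Some quantitative questions remain open.

- The constant in Theorem 1 depends on $n$ and is exponential in $d$. We have not shown that this is necessary. Theorem 2(b) avoids the exponential but involves $D(F_T)$.
- Theorem 3 has a non-explicit constant and holds only on a high-probability event.
- We do not treat $\eta=2\epsilon/L$, the averaged iterate above this threshold, or line-search step-sizes.

---

# Supplementary material

**Organization of the Appendix.** Appendix A contains the basic inequalities. Appendix B states the stability proposition, derives Theorems 1 and 2 from it, and then proves it. Appendices C and D prove Theorems 3 and 4.

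## A Setup and basic lemmas

A quantity indexed by $k$ is *predictable* if it is determined by $i_1,\dots,i_{k-1}$. We write $\mathbb E_k$ for expectation given these indices. Set $w_0=w_1$ and

$$
P_k=A_k/\eta,\qquad \Pi_k=P_k-P_{k-1}\succeq0,\qquad \rho_k=\det A_k/\det A_0 .
$$

Let $A_{k,j}$ be the $j$th diagonal entry of $A_k$. For $s\le k$ we have $(1-\beta_2)g_s^2\le\hat v_k\le\max_{r\le k}g_r^2$. Hence

$$
|g_{k,j}|,\ |m_{k,j}|\le cA_{k,j},\qquad A_{k,j}\le\epsilon+\max_{s\le k}|g_{s,j}|,\qquad \|w_{k+1}-w_k\|_\infty\le c\eta. \tag{2}
$$

We use two standard consequences of smoothness and convexity:

$$
\|\nabla f_i(w)\|^2\le2L(f_i(w)-f_i^*)\le2Ln\,(f(w)-f^*+\sigma^2), \tag{3}
$$

$$
\langle\nabla f_i(w),w-u\rangle\ge f_i(w)-f_i(u)+\tfrac1{2L}\|\nabla f_i(w)-\nabla f_i(u)\|^2. \tag{4}
$$

As in the heavy-ball analyses of Ghadimi et al. (2015) and Sebbouh et al. (2021), we follow the extrapolated point

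$$
z_k=w_k+\lambda(w_k-w_{k-1})=w_k-\lambda P_{k-1}^{-1}m_{k-1}.
$$

With $\|x\|_P^2=\langle x,Px\rangle$, define

$$
\Phi_k(u)=\tfrac12\|z_k-u\|^2_{P_{k-1}},\qquad
Y_k(u)=\Phi_k(u)-\langle g_k,z_k-u\rangle+\tfrac12\|g_k\|^2_{P_{k-1}^{-1}} .
$$

The first inequality below shows that momentum adds nothing to the cost of changing the metric. The second is a variable-metric Fejér inequality in the style of Combettes & Vũ (2013) and Traoré & Pauwels (2021).

**Lemma 1.** *For any non-decreasing positive definite preconditioners and any $u$,*
$$
\Phi_{k+1}(u)\le Y_k(u)+\tfrac12\|w_k-u\|^2_{\Pi_k}. \tag{5}
$$
*For AMSGrad, moreover,*
$$
\Phi_{k+1}(u)\le(\rho_k/\rho_{k-1})^2\big(Y_k(u)+b^2\operatorname{Tr}\Pi_k\big). \tag{6}
$$

*Proof.* Let $y=z_k-P_{k-1}^{-1}g_k$, so that $Y_k(u)=\frac12\|y-u\|^2_{P_{k-1}}$. The identity $(1+\lambda)m_k=\lambda m_{k-1}+g_k$ and the update give

$$
y=w_k-(1+\lambda)P_{k-1}^{-1}m_k,\qquad z_{k+1}=w_k-(1+\lambda)P_k^{-1}m_k .
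$$

Thus $P_kz_{k+1}=P_{k-1}y+\Pi_kw_k$. The right side of (5) is therefore a non-negative quadratic in $u$ with Hessian $P_k$ and minimizer $z_{k+1}$. This proves (5).

Let $r=\rho_k/\rho_{k-1}$. Then $A_k\preceq rA_{k-1}$, so $\Pi_k\preceq(r-1)P_{k-1}$, and (2) gives $\|w_k-y\|_\infty\le rb$. Consequently,

$$
\tfrac12\|w_k-u\|_{\Pi_k}^2\le\|y-u\|_{\Pi_k}^2+\|w_k-y\|_{\Pi_k}^2\le2(r-1)Y_k(u)+r^2b^2\operatorname{Tr}\Pi_k .
$$

Since $2r-1\le r^2$, inequality (6) follows. ∎

The next lemma is a form of the suffix-averaging argument of Shamir & Zhang (2013).

**Lemma 2.** *Let $x_r,\dots,x_t$ be real numbers and let $H\ge0$. Suppose that $\sum_{k=s}^t(x_k-x_s)\le H(t-s+1)$ for every $s\in[r,t]$ with $x_s=\min_{s\le k\le t}x_k$. Then*
$$
x_t\le\min_{r\le k\le t}x_k+2H\lceil\log_2(t-r+1)\rceil .
$$

*Proof.* Let $\phi(\ell)$ be the minimum of the last $\ell$ terms, and let $\ell'=\lceil\ell/2\rceil$. If $\phi(\ell')>\phi(\ell)$, apply the hypothesis at an index attaining $\phi(\ell)$. This gives $\ell'(\phi(\ell')-\phi(\ell))\le H\ell$. In all cases, $\phi(\ell')\le\phi(\ell)+2H$. Repeat until $\ell=1$. ∎

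## B Proofs for AMSGrad without boundedness assumptions

For $F>0$, let

$$
\tau=\tau_F=\inf\{k\ge1:\Delta_k>F\},\qquad G=2\sqrt{LnF},\qquad q=(F/\Theta)^{1/6}.
$$

The event $\{k<\tau\}$ is predictable. If $F\ge\sigma^2$, then (2) and (3) give

$$
\max_i\|\nabla f_i(w_k)\|\le G,\qquad A_k\preceq(\epsilon+G)I,\qquad \rho_k\le\kappa_F^d\qquad(k<\tau). \tag{7}
$$

**Proposition 1 (Stability).** *Let $\eta>0$ and $\sigma\ge0$ be arbitrary. Suppose that $F\ge\max\{2\Delta_1,\sigma^2\}$ and $q\ge\max\{1,d\ln\kappa_F\}$. For $T\in\mathbb N\cup\{\infty\}$, let $J$ count the steps $k<\min\{\tau,T\}$ with $\Delta_k>F/2$. Then*
$$
\mathbb P(\tau\le T,\ \tau<\infty)\le(2\,\mathbb EJ+1)\,e^{-q}.
$$

### B.1 Proof of Theorem 1

Measure $w$ in units of $\epsilon/L$ and $f$ in units of $\epsilon^2/L$. We may then assume $L=\epsilon=1$ and $\eta=\gamma$.

**The run before $\tau$.** For $F\ge\max\{1,2\Delta_1\}$, we claim that

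$$
Z_F:=\sum_{k<\tau}\Delta_k+\sup_{k<\tau}\|w_k-w^*\|^2
\quad\text{satisfies}\quad \mathbb EZ_F^2\le(\Lambda F)^{Cd}. \tag{8}
$$

Let $u\in W^*$, $\mu=\min\{1,2-\gamma\}$ and $h_k=f_{i_k}(w_k)-f_{i_k}^*$. Under interpolation, $u$ minimizes every $f_i$. By (3) and (4),

$$
\langle g_k,w_k-u\rangle-\tfrac12\|g_k\|^2_{P_{k-1}^{-1}}\ge h_k+\tfrac{1-\gamma}2\|g_k\|^2\ge\mu h_k .
$$

Define the predictable, non-increasing weights $\omega_k=\rho_{k-1}^{-2}\le1$, and set

$$
V_k=\omega_k(\Phi_k(u)+\lambda\Delta_{k-1}),\qquad
\zeta_k=\mu(\Delta_k-h_k)+\lambda\langle\nabla f(w_k)-g_k,\,w_k-w_{k-1}\rangle .
$$

Convexity gives $\langle\nabla f(w_k),w_k-w_{k-1}\rangle\ge\Delta_k-\Delta_{k-1}$. Together with (6), this yields

$$
V_{k+1}\le V_k-\mu\omega_k\Delta_k+\omega_k\zeta_k+b^2\operatorname{Tr}\Pi_k. \tag{9}
$$

We have $\mathbb E_k\zeta_k=0$. For $k<\tau$, the bounds $h_k\le nF$, (2) and (3) give $\mathbb E_k\zeta_k^2\le\nu\Delta_k$, where $\nu=2nF+4db^2$.

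Let $M_t=\sum_{k\le t,\,k<\tau}\omega_k\zeta_k$ and $K=V_1+b^2dG/\eta$. Summing (9) and using (7),

$$
V_{\min\{t+1,\tau\}}+\mu\sum_{k\le t,\,k<\tau}\omega_k\Delta_k\le K+M_t .
$$

Taking expectations gives $\mathbb E\sum_{k<\tau}\omega_k\Delta_k\le K/\mu$. Doob's inequality then gives $\mathbb E\sup_tM_t^2\le4\nu K/\mu$.

Now take $u=w^*$. For $k<\tau$, we have $\omega_k\ge\kappa_F^{-2d}$ and $\|w_k-u\|^2\le8\Phi_k(u)+2db^2$. Therefore

$$
Z_F\le\kappa_F^{2d}(\mu^{-1}+8)\big(K+\sup_t|M_t|\big)+2db^2 .
$$

Each of $\kappa_F,\mu^{-1},\nu,K,b$ is at most $(\Lambda F)^C$, which proves (8).

**Part (a).** Take $T=\infty$ in Proposition 1, and note that $J\le2Z_F$. We have $\Lambda\ge6$, $d\le\Lambda$ and $\Theta,\Delta_1\le\Lambda^C$. Hence there is an absolute constant $C_0$ such that every $F\ge F_0:=\Lambda^{C_0}$ satisfies:

- $F\ge2\Delta_1$ and $q\ge F^{1/7}\ge F^{1/8}+F^{1/9}$;
- each of $\kappa_F^d$, $\mathbb EZ_F^2$ and $2\,\mathbb EJ+1$ is at most $\exp(F^{1/9})$.

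The proposition gives

$$
\mathbb P\big(\sup_k\Delta_k>F\big)\le\exp(-F^{1/8})\qquad(F\ge F_0). \tag{10}
$$

Since $\|A_k\|\le1+(2n\sup_s\Delta_s)^{1/2}$, the bound on the preconditioner follows.

Let $F_\ell=2^\ell F_0$. By (10), there is almost surely a smallest $\ell\ge0$ with $\tau_{F_\ell}=\infty$. For this $\ell$, the variable $Z=\sum_k\Delta_k+\sup_k\|w_k-w^*\|^2$ equals $Z_{F_\ell}$. By Cauchy–Schwarz,

$$
\mathbb EZ\le\mathbb EZ_{F_0}+\sum_{\ell\ge1}\exp\Big(\tfrac12F_\ell^{1/9}-\tfrac12F_{\ell-1}^{1/8}\Big)\le\Lambda^{Cd},
$$

because the series is bounded by an absolute constant.

**Part (b).** Almost surely $\Delta_k\to0$, so $g_k$, $m_k$ and $v_k$ tend to zero. A non-negative sequence that tends to zero attains its supremum. Thus $\hat v_k$ is eventually constant, and $P_k$ eventually equals some $P_\infty$.

Fix $u\in W^*$. By (7) and (9), the process

$$
V_k+b^2\big(dG/\eta-\operatorname{Tr}(P_{k-1}-P_0)\big),
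$$

stopped at $\tau_F$, is a non-negative supermartingale. Since some $\tau_{F_\ell}$ is infinite, $V_k$ converges almost surely. As $z_k-w_k\to0$, so does $\|w_k-u\|_{P_\infty}$.

We conclude as in Combettes & Pesquet (2015). Almost surely, this convergence holds for all $u$ in a countable dense subset of $W^*$, and hence for all $u\in W^*$. The bounded sequence $w_k$ has a cluster point, which lies in $W^*$. For this choice of $u$, the limit is zero.

**Part (c).** The first claim follows from (a) and Jensen's inequality. For the second, fix $s$ and let $y=\frac1T(sw^*+\sum_{k=s+1}^Tw_k)$ for $T>s$. Smoothness and convexity give

$$
f(\bar w_T)-f^*\le2(f(y)-f^*)+\|\bar w_T-y\|^2\le\frac2T\sum_{k>s}\Delta_k+\frac{s^2Z}{T^2}.
$$

Take expectations and multiply by $T$. Let $T\to\infty$, and then let $s\to\infty$. ∎

### B.2 Proof of Theorem 2

In case (a), set $A_0=a_{\min}I$. Let $u_k\in W^*$ be predictable, and put $g_k^*=\nabla f_{i_k}(u_k)$. Young's inequality gives

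$$
\tfrac12\|g_k\|^2_{P_{k-1}^{-1}}\le\frac\gamma{2L}\|g_k\|^2\le\frac{\|g_k-g_k^*\|^2}{2L}+\frac\gamma{1-\gamma}\frac{\|g_k^*\|^2}{2L}.
$$

By (3), $\mathbb E_k\|g_k^*\|^2\le2L\sigma^2$. Using (4) and convexity,

$$
\mathbb E_kY_k(u_k)\le\Phi_k(u_k)-\Delta_k-\lambda(\Delta_k-\Delta_{k-1})+\frac{\gamma\sigma^2}{1-\gamma}.
$$

Suppose that $\Phi_{k+1}(u_{k+1})\le\Phi_{k+1}(u_k)$ for all $k$. Summing (5) then gives

$$
\sum_{k\le T}\mathbb E\Delta_k\le\tfrac12\,\mathbb E\Big[\max_{k\le T}\|w_k-u_k\|^2\operatorname{Tr}P_T\Big]+\lambda\Delta_1+\frac{\gamma T\sigma^2}{1-\gamma}. \tag{11}
$$

Part (a) follows by taking $u_k=w^*$ and applying Jensen's inequality.

For (b), let $u_k$ minimize $\Phi_k$ over $W^*$, so that (11) applies. For $q\ge1$ we have $\kappa_F\le\Lambda^Cq^3$. Hence $q\ge d\ln\kappa_F$ whenever $q\ge Cd\ln\Lambda$, and Proposition 1 applies to every $F\ge F_T$. Since $J\le T$, the variable $X=\max\{1,\max_{k\le T}\Delta_k/F_T\}$ satisfies

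$$
\mathbb P(X>x)\le3T\exp\big(-(xF_T/\Theta)^{1/6}\big)\le e^{-x^{1/6}}\qquad(x\ge1).
$$

In particular, $\mathbb EX^3\le C$.

Shrinking a point towards its projection on $W^*$ shows, by convexity, that $D(xF)\le xD(F)$ for $x\ge1$. For $k\le T$, we also have $\epsilon I\preceq A_k\preceq\epsilon\kappa_{F_T}\sqrt X\,I$ and $\|z_k-w_k\|\le b\sqrt d$. Therefore

$$
\|z_k-u_k\|^2\le\kappa_{F_T}\sqrt X\,\big(XD(F_T)+b\sqrt d\big)^2,\qquad
\operatorname{Tr}P_T\le Ld\kappa_{F_T}\sqrt X/\gamma .
$$

Substituting these bounds into (11) proves (b). ∎

### B.3 Proof of Proposition 1

Stopping Adam when it leaves a sublevel set is an idea used by Li et al. (2023). High-probability suffix averaging goes back to Harvey et al. (2019). Here we apply suffix averaging on random stretches during which the metric changes little.

Let $B=dGb^2/\eta$. The definition of $\Theta$ gives $F=10^5nBq^3$. Also $F\ge\Theta\ge L\eta^2$, so $G\ge\eta L$. For $k<\tau$, (2), (7) and smoothness now give

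$$
b^2\operatorname{Tr}\Pi_k\le B,\quad
\lambda|\langle\nabla f(w_k),w_k-w_{k-1}\rangle|\le B,\quad
\Phi_k(w_k)\le B,\quad
\Delta_{k+1}-\Delta_k\le2B. \tag{12}
$$

For the third bound, use $\Phi_k(w_k)\le\frac12\lambda^2c\eta\|m_{k-1}\|_1$. For the fourth, use $\Delta_{k+1}-\Delta_k\le Gb\sqrt d+Ldb^2/2$.

**Step 1: few steps are exposed to a large gradient.** Call $k<\tau$ *exposed* if $|\partial_jf_i(w_k)|>2cA_{k-1,j}$ for some $i$ and $j$. This property is predictable. At an exposed step, such an $i$ is drawn with probability at least $1/n$, and then $\rho_k\ge2\rho_{k-1}$ by (2).

Let $N_k$ count the exposed steps up to time $k$. It follows that $\rho_k^{-1}e^{N_k/(2n)}$ is a non-negative supermartingale starting at $1$. Before $\tau$ we have $\rho_k\le\kappa_F^d\le e^q$. By Ville's inequality, the probability of having at least $4nq$ exposed steps is at most $e^{-q}$.

At a step $k<\tau$ that is not exposed, every $i$ satisfies

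$$
\|\nabla f_i(w_k)\|^2_{P_{k-1}^{-1}}\le2c\eta\|\nabla f_i(w_k)\|_1\le2B. \tag{13}
$$

**Step 2: a bound on calm intervals.** Call $k<\tau$ *calm* if it is not exposed and $\lfloor\log_2\rho_k\rfloor=\lfloor\log_2\rho_{k-1}\rfloor$. Let $H=1024Bq$. Call an interval $[s,t]$ of length $\ell=t-s+1$ *bad* if all its steps are calm, $\Delta_k\ge\Delta_s$ throughout, and

$$
\sum_{k=s}^t(\Delta_k-\Delta_s)>H\ell .
$$

We claim that, given $i_1,\dots,i_{s-1}$, a fixed interval $[s,t]$ is bad with probability at most $e^{-2q}$.

For $k\ge s$, put

$$
\theta_k=(\rho_{s-1}/\rho_{k-1})^2,\qquad X_k=\theta_k\Phi_k(w_s),\qquad
\xi_k=\theta_k\langle\nabla f(w_k)-g_k,\,z_k-w_s\rangle .
$$

If $k<\tau$ is not exposed, then (6), (12), (13) and convexity give

$$
X_{k+1}+\theta_k(\Delta_k-\Delta_s)\le X_k+\xi_k+3B,\qquad |\xi_k|\le4\sqrt{BX_k}. \tag{14}
$$

Let $x=H\ell/4=256Bq\ell$. Consider the martingale on $[s,t]$ with increments

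$$
\xi_k\,\mathbf 1\{k<\tau,\ k\text{ is not exposed},\ X_k\le x\}.
$$

The indicator is predictable, and the increments have size at most $4\sqrt{Bx}$.

Suppose that $[s,t]$ is bad, so that $\theta_k\ge1/4$ on this interval. The sequence $U_k=X_k+\sum_{j=s}^{k-1}\theta_j(\Delta_j-\Delta_s)$ then satisfies $X_k\le U_k$, $U_s\le B$ and $U_{t+1}>x$. Until $U_k$ first exceeds $x$, all the indicators equal one. By (14), the martingale must therefore reach $x-4B\ell\ge x/2$. The maximal Azuma–Hoeffding inequality bounds the probability of this by

$$
\exp\Big(-\frac{(x/2)^2}{2\ell\cdot16Bx}\Big)=e^{-2q}.
$$

**Step 3: the objective cannot climb from $F/2$ to $F$.** Discard the following events:

1. There are at least $4nq$ exposed steps. This has probability at most $e^{-q}$.
2. $J>e^q$. This has probability at most $e^{-q}\,\mathbb EJ$.
3. A bad interval of length at most $e^q$ starts at a step counted by $J$. Being counted by $J$ is predictable, so Step 2 bounds this probability by $e^qe^{-2q}\,\mathbb EJ$.

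Suppose that none of them occurs, and that $\tau\le T$ is finite. Let $s_0$ be the last step before $\tau$ with $\Delta_{s_0}\le F/2$. It exists because $\Delta_1\le F/2$. Every step strictly between $s_0$ and $\tau$ is counted by $J$.

At most $4nq+q/\ln2$ of these steps are not calm. The others therefore form at most $7nq$ maximal intervals, each of length at most $e^q$ and with no bad subinterval. By Lemma 2, $\Delta_k$ rises by at most $2H(q/\ln2+1)\le5Hq$ across each of them.

The remaining increments $\Delta_{k+1}-\Delta_k$ start at $s_0$, at a non-calm step, or at the last step of a maximal interval. There are at most $14nq$ of them, and each is at most $2B$. Thus

$$
F/2<\Delta_\tau-\Delta_{s_0}\le35nHq^2+28nqB\le35868\,nBq^3<F/2,
$$

which is a contradiction. ∎

## C Proof for the last iterate

Fix a time $s$ and condition on $i_1,\dots,i_s$. There are finitely many such histories. Continue the run with the same indices, but with the preconditioner frozen at $A_s$. This run agrees with AMSGrad on the event that $A_k=A_s$ for all $k\ge s$. By Theorem 1(b), the probability of this event tends to one as $s\to\infty$.

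It therefore suffices to prove $\mathbb E\Delta_T=O(\log^3T/T)$ for a frozen run from any fixed state $(w_1,m_0)$. In this appendix, $C$ may depend on that run. After a linear change of variables, the update is $w_{k+1}=w_k-m_k$ and each $f_i$ is $\gamma$-smooth. Set $w_0=w_1+m_0$.

We adapt the time-shift argument of Schliserman & Koren (2026). Write

$$
p_k=\mathbb E\Delta_k,\qquad a_k=(\mathbb E\|g_k\|^2)^{1/2},\qquad e_k=(\mathbb E\|m_k\|^2)^{1/2}.
$$

Inequality (9) holds with $\Pi_k=0$ and $\omega_k=1$, so $\sum_kp_k<\infty$. By (3) and $e_k\le\beta e_{k-1}+(1-\beta)a_k$, the sequences $a_k^2$ and $e_k^2$ are also summable.

**Displacement.** Summing (5) with $u=w_s$ gives

$$
\mathbb E\Phi_{s+h}(w_s)+\sum_{k=s}^{s+h-1}(p_k-p_s)\le\tfrac{\lambda^2}2e_{s-1}^2+\sum_{k=s}^{s+h-1}\big(\tfrac12a_k^2+\lambda a_ke_{k-1}\big). \tag{15}
$$

Summing over $s$ and using $z_s=w_s-\lambda m_{s-1}$, we obtain

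$$
\sum_{s\ge1}\mathbb E\big[\|z_{s+h}-z_s\|^2+\|m_{s+h-1}-m_{s-1}\|^2\big]\le Ch. \tag{16}
$$

**Contraction.** Let the prefix $\delta$ denote the difference between two frozen runs that use the same indices. Then $\delta z_{k+1}=\delta z_k-\delta g_k$. Co-coercivity and Young's inequality give the first bound below, and convexity of the squared norm gives the second:

$$
\begin{aligned}
\|\delta z_{k+1}\|^2&\le\|\delta z_k\|^2-(2/\gamma-1-\lambda)\|\delta g_k\|^2+\lambda\|\delta m_{k-1}\|^2,\\
(1+\lambda)\|\delta m_k\|^2&\le\lambda\|\delta m_{k-1}\|^2+\|\delta g_k\|^2 .
\end{aligned}
$$

Hence $\|\delta z_k\|^2+\lambda(1+\lambda)\|\delta m_{k-1}\|^2$ decreases at step $k$ by at least $(2/\gamma-1-2\lambda)\|\delta g_k\|^2$. The step-size assumption says exactly that this coefficient is positive.

**Time shifts.** Given $t,h\ge1$, choose $s\le t$ whose term in (16) is at most $Ch/t$. At time $s+h$, start a second run from the state at time $s$. For $k\ge s$, its gradient at time $k+h$ has the law of $g_k$. The contraction and the triangle inequality in $L^2$ imply

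$$
\sum_{k\ge t}(a_{k+h}-a_k)^2\le Ch/t .
$$

Let $\bar a_h$ be the mean of $a_t,\dots,a_{t+h-1}$. Cauchy–Schwarz gives $|\bar a_{2h}-\bar a_h|\le C/\sqrt t$ and $\bar a_h\le C/\sqrt h$. Doubling $h$ from $1$ until it exceeds $t$ yields $a_t^2\le C\log^2(2t)/t$. The recursion for $e_t$ gives the same bound for $e_t^2$.

By (15), the sequence $(p_k)_{T/2\le k\le T}$ now satisfies Lemma 2 with $H=C\log^2T/T$. Its minimum is at most $C/T$ by summability. Hence $p_T\le C\log^3T/T$. ∎

## D Proof of the step-size lower bound

Since $\eta L/\epsilon>2$, we can choose $0<L''<L'\le L$, $\bar g>0$ and $\delta\in(0,1)$ such that

$$
\eta\ell/A\in[2+\delta,3]\qquad\text{for all }\ell\in[L'',L'],\ A\in[\epsilon,\epsilon+\bar g].
$$

The non-zero losses will be Huber functions minimized at $0$. The derivative of $f_i$ is $L_iw$ clipped to $[-\bar g,\bar g]$, where $L_i\in[L'',L']$. Thus $A_k\in[\epsilon,\epsilon+\bar g]$, and we must show that $w_k\not\to0$.

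**Without momentum.** Take $n=1$ and $w_1=r:=\bar g/L_1$. If $|w_k|\le r$, then $|w_{k+1}|\in[(1+\delta)|w_k|,\,2|w_k|]$. If $r<|w_k|\le2r$, then $|w_{k+1}|\in[\delta r,2r]$. Hence $|w_k|\ge\delta r$ for all $k$.

**With momentum.** Let $N$ be large and take $n=N^3$. Space $L_1,\dots,L_{N^2}$ equally in $[L'',L']$, and let all other losses be zero. Start from $w_1\ne0$. The state $(w_k,z_k)$ is never zero: if $w_{k+1}=z_{k+1}=0$, then $m_k$, $w_k$, $g_k$ and $m_{k-1}$ vanish in turn, so the previous state is zero too.

If $w_k\to0$, then eventually $A_k$ equals a constant $A$ and the clipping is inactive. From that time on,

$$
z_{k+1}=z_k-\gamma_{i_k}w_k,\qquad w_{k+1}=\beta w_k+(1-\beta)z_{k+1},
$$

where $\gamma_i=\eta L_i/A$ for $i\le N^2$ and $\gamma_i=0$ otherwise. By a countable union over starting times, it suffices to show that this linear recursion is almost surely unbounded, for each fixed $A$ and each non-zero initial state.

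Call a step with $i_k\le N^2$ a *hit*. From one hit to the next, the state changes by

$$
z'=z-\gamma_iw,\qquad w'=z'+\beta^t(w-z').
$$

Here $i$ is uniform on $\{1,\dots,N^2\}$, and the waiting time $t$ is an independent geometric variable with mean $N$. Let $S=\max\{|w|,|z|\}$, and define $S'$ likewise. Inverting the map gives $S'\ge\beta^tS/10$.

Say that the hit *cancels* if $|z'|<S/N^3$. If $|w|<S/4$, then $|z'|\ge S/4$. Otherwise, the possible values of $z'$ are spaced at least $\alpha S/N^2$ apart, with $\alpha>0$ independent of $N$ and $A$. For large $N$, at most one index therefore cancels, so cancellation has conditional probability at most $N^{-2}$.

Say that the hit is *clean* if it does not cancel and $\beta^t\le N^{-4}$. It fails to be clean with conditional probability $O(\ln N/N)$. After a clean hit, $|w'-z'|\le2|z'|/N$. For large $N$, the following hit then multiplies $S$ by at least $1+\delta/2$. Every hit after the first thus satisfies

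$$
\ln\frac{S'}S\ge\ln\Big(1+\frac\delta2\Big)-(3\ln N+1)\,\mathbf 1\{\text{previous hit not clean}\}-\Big(t\ln\frac1\beta+\ln10\Big)\mathbf 1\{\text{this hit cancels}\}.
$$

By the strong law for martingale differences with bounded variances, the long-run average of the two penalties is almost surely $O(\ln^2N/N)$. For $N$ large enough, this is smaller than $\ln(1+\delta/2)$, and so $S\to\infty$ almost surely. ∎
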